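# Fixed Points beyond $\ell_p$ with Hidden Lyapunov Functions: Cascaded Algorithms and Tight Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning procedures iterate a map that never increases some potential. Their fixed points can be computed in time polynomial in the dimension $d$ and in $\log(1/\varepsilon)$ when the map is nonexpansive in a fixed $\ell_p$ norm. We ask what remains possible when the potential is an arbitrary smooth strongly convex function that the algorithm can neither evaluate nor differentiate. A deterministic framework, Cascaded Quadratic Cuts (CQC), is proposed for this problem. For well-conditioned potentials with Hölder continuous Hessian, it finds an $\varepsilon$-fixed point with $(d\log\frac1\varepsilon)^{O(\log\log(1/\varepsilon))}$ queries and arithmetic operations. This covers nonexpansive maps in every well-conditioned smooth norm, even an unknown one. We also prove that randomized algorithms need $(\log\frac1\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$ queries for general potentials of any fixed smoothness. The complexity is therefore $n^{\Theta(\log n)}$ in the problem size $n$. Without the Hölder condition, $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ queries are necessary.

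## 1 Introduction

An iterative method is usually analyzed through a Lyapunov function, that is, a potential which no iteration increases. Often this function appears only in the analysis. It may be a distance in a norm adapted to the dynamics, the loss of a user who corrects a learner's proposals [17], or the potential of a game. The corresponding computational problem is

$$
\text{find } y\in D \text{ with } |T(y)-y|\le\varepsilon,\qquad\text{given that } \phi(T(x))\le\phi(x)\ \text{ for all }x\in D. \tag{1}
$$

Here $D\subset\mathbb R^d$ is convex and $|\cdot|$ is the Euclidean norm. The map $T:D\to D$ is a black box. The potential $\phi$ is *hidden*: there is no oracle for its values or derivatives.

**Complexity of Reaching High Accuracy:** If $\phi$ is strongly convex, the iteration $y\leftarrow(y+T(y))/2$ solves (1) with $O(\varepsilon^{-2})$ queries. This is exponential in the number of bits of accuracy. Time polynomial in $d$ and $\log(1/\varepsilon)$ is classical for Euclidean nonexpansive maps [2], and was recently achieved for the other $\ell_p$ norms [5, 6, 7, 8]. Those results are tied to specific norms or to potentials that are low-degree polynomials. At the other extreme, general potentials and metrics give CLS-complete problems [9, 10]. To our knowledge, the question in between has been open:

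> Do smoothness and strong convexity of the potential, without any algebraic structure, suffice for efficient computation at high accuracy?

We show that they suffice for quasi-polynomial time and do not suffice for polynomial time.

The starting point is the cascaded polynomial approximation that Jiao, Yang and Jian [1] developed for trilevel learning. Their cuts are generated without gradients, and a smoothness allowance accounts for the resulting error. Each outer cut is obtained by approximately solving a problem described by inner cuts. We use this architecture with layers that represent *length scales*.

Suppose the Hessian is Lipschitz and $\phi$ falls with slope $\theta$ along some direction. This gives a valid linear inequality on the quadratic Taylor model at every point within distance about $\sqrt\theta$. A cutting plane method in the space of models turns polynomially many such inequalities into one direction of slope about $\sqrt\theta$. After $O(\log\log\frac1\varepsilon)$ layers, the slope is large enough for ordinary descent.

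Our contributions are the following.

**1.** CQC solves (1) in quasi-polynomial time (Theorem 1). As far as we know, no such running time was available for nonexpansive maps in general smooth norms, even when the norm is known.

**2.** A lower bound of the same order holds for randomized algorithms and continuous maps (Theorem 2). This determines the complexity of (1) up to a constant factor in the exponent.

**3.** Bounds on the Hessian alone are insufficient. Without control of its continuity, the query complexity is at least stretched exponential (Theorem 3).

## 2 Related Work

### 2.1 Fixed Points of Nonexpansive Maps

Huang, Khachiyan and Sikorski [2] treat the Euclidean norm by cutting planes. Polynomial query bounds were obtained for $\ell_\infty$ in [3] and for every $\ell_p$ in [4]. Polynomial running time followed for even $p$ [5], for $p=\infty$ (a result of OpenAI, explained in [6]), for $p=1$ [7], and for every fixed finite $p$ [8].

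The closest work is that of Daskalakis, Farina and Zhang [5], whose method extends to search problems with low-degree polynomial potentials. Our potentials form an infinite-dimensional class, and a polynomial of low degree describes them only locally. The class excludes $\ell_p$ for $p\ne2$, so our results complement those above.

### 2.2 Search Problems with a Potential

Continuous local search (CLS) was defined in [9], and contraction in a general metric is complete for it [10]. Its black-box complexity is exponential [11]. Variational inequalities under the Minty condition, where the Euclidean distance to a solution serves as a potential, are solvable in polynomial time [12]. Coactive learning [17] studies feedback in the form of small improvements, for utilities that are linear in known features. No parametric form is assumed here.

### 2.3 Cutting Plane Method

Extracting a convex combination of cuts from an ellipsoid run is the idea behind the "ellipsoid against hope" algorithm [13] and accuracy certificates [14]. Proposition 2 is a version of this known tool. Recursive cutting planes over blocks of variables are used in [15] to save memory. From [1] we take the cascade of gradient-free quadratic approximations, but none of its theorems.

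Our lower bound forces nested binary searches, in the spirit of [16]. It uses a standard family of shifted grids [19].

## 3 Cascaded Quadratic Cuts

The domain $D$ is compact and convex, has diameter at most $1$, and comes with a Euclidean projection oracle. The potential $\phi\in C^1(\mathbb R^d)$ has a minimizer $x^\circ\in\mathbb R^d$ and is $C^2$ away from $x^\circ$. For known constants $\kappa,\rho\ge1$ and $\alpha\in(0,1]$, it satisfies

$$
I\preceq\nabla^2\phi(y)\preceq\kappa I\quad(y\ne x^\circ),\qquad |\nabla\phi(y)|\le\kappa\quad(y\in D), \tag{2}
$$

$$
\|\nabla^2\phi(y)-\nabla^2\phi(y')\|_{\rm op}\le\rho\,(|y-y'|/r)^\alpha . \tag{3}
$$

Condition (3) is required for all $r\in(0,1]$ and all $y,y'\in D$ at distance at least $r$ from $x^\circ$. It follows from ordinary Hölder continuity of the Hessian, and it also allows the singularity that a squared norm has at its center. Condition (2) makes $\phi$ $1$-strongly convex and $\kappa$-smooth. Throughout, $0<\varepsilon\le1/4$.

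**Overview.** Sec. 3.1 defines the layers. Sec. 3.2 explains how a layer generates and combines its cuts. Sec. 3.3 uses the outermost layer in a descent method.

### 3.1 Cascaded Polynomial Approximation

A vector $z$ is an **$\ell$-step at $y\in D$** if

$$
y+z\in D,\qquad |z|\le\ell,\qquad \langle\nabla\phi(y),z\rangle\le-\ell^2/8 .
$$

Fix a scale $r\in(0,1]$ and an integer depth $0\le J\le J^*:=\lceil\log_{1+\alpha}\log_2(1/\varepsilon)\rceil$. Set

$$
c=(16\rho)^{-1/\alpha},\qquad \beta=\min\{\tfrac12,\ \varepsilon^{(1+\alpha)^{-J}}\},\qquad \ell_j=c\,r\,\beta^{(1+\alpha)^j}\quad(0\le j\le J).
$$

As verified in Appendix C, these radii satisfy

$$
\frac{\rho\,\ell_j^{1+\alpha}}{r^\alpha}=\frac{\ell_{j+1}}{16},\qquad \sum_{j=0}^J\ell_j\le r,\qquad c\,r\,\varepsilon^2\le\ell_J\le\varepsilon . \tag{4}
$$

Layer $j$ is a procedure $\mathrm{Step}(j,y)$ that aims to return an $\ell_j$-step at $y$. A call is **safe** if $|y-x^\circ|\ge r+\sum_{i=j}^J\ell_i$. Safety is used only in the analysis.

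#### 3.1.1 Innermost Layer

$\mathrm{Step}(J,y)$ queries $T(y)$. If $|T(y)-y|\le\varepsilon$, the entire algorithm **halts** and outputs $y$. Otherwise the procedure returns

$$
z=\ell_J\,\frac{T(y)-y}{|T(y)-y|}.
$$

#### 3.1.2 Outer Layers

For $j<J$, the procedure works with models $m=(g,H)$, where $g\in\mathbb R^d$ and $H$ is symmetric. A model represents the quadratic $z\mapsto\langle g,z\rangle+\frac12z^\top Hz$. With the norm $|m|^2=|g|^2+\|H\|_F^2$, the models form a Euclidean space of dimension $\nu=d+d(d+1)/2$, in which we fix orthonormal coordinates.

In a safe call, the unknown **true model** is $m^\circ=(\nabla\phi(y),\nabla^2\phi(y))$. By (2), $|m^\circ|\le B:=\lceil2\kappa d\rceil$.

### 3.2 Refining the Approximation

Fix $j<J$, and write $\ell=\ell_j$, $\ell'=\ell_{j+1}$ and $\delta=\ell'^2/64$. A *cut* is an affine function $h$ of the model.

#### 3.2.1 Generating Cuts

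Given a trial model $\hat m=(\hat g,\hat H)$, apply the first rule that fits.

**(a)** If $|\hat m|>B+1$, return $h(m)=\langle\hat m/|\hat m|,m\rangle-B-1$.

**(b)** If a unit vector $e$ has $e^\top\hat He\le\frac12$, return $h(m)=\frac12-e^\top He$.

If neither rule applies, the trial quadratic is strongly convex. Compute an approximate minimizer $\hat z\in D-y$ with

$$
\langle\hat g+\hat H\hat z,\ z-\hat z\rangle\ge-\delta\qquad\text{for all }z\in D-y . \tag{5}
$$

This takes no query to $T$.

**(c)** If $|\hat z|\ge\ell$, record the *proposal* $p=\ell\hat z/|\hat z|$ and return $h(m)=-\langle g,p\rangle-\ell^2/4$.

**(d)** If $|\hat z|<\ell$, obtain $v=\mathrm{Step}(j+1,y+\hat z)$ and return $h(m)=\langle g+H\hat z,v\rangle+\delta$.

Rule (d) tests the trial model at a point where it predicts that no descent is possible. The inner layer then supplies a descent direction, which refutes the model.

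**Proposition 1.** *Suppose each inner call returns a vector $v$ with $y+\hat z+v\in D$ and $|v|\le\ell'$. Then every cut satisfies*

$$
h(\hat m)\ge0,\qquad|\nabla h|\le1,\qquad|h(0)|\le B+1. \tag{6}
$$

*If, in addition, the call is safe and each inner call returns an $\ell'$-step, then every cut of type (a), (b) or (d) satisfies $h(m^\circ)\le-3\delta$.*

#### 3.2.2 Combining Cuts

**Proposition 2.** *Suppose an oracle answers each $\hat m\in\mathbb R^\nu$ with an affine function satisfying (6). With at most*

$$
N=1+\big\lfloor2\nu(\nu+1)\ln\big((B+1)\sqrt\nu/\delta\big)\big\rfloor
$$

*oracle calls and $\mathrm{poly}(N)$ further operations, one can compute convex weights $\lambda_t$ on the answers $h_t$ such that $\sum_t\lambda_th_t\ge-2\delta$ on $[-B,B]^\nu$.*

$\mathrm{Step}(j,y)$ runs this method with rules (a)–(d) as the oracle. Let $\mathcal P$ index the cuts of type (c), and let $\Lambda=\sum_{t\in\mathcal P}\lambda_t$. The procedure returns

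$$
z=\Lambda^{-1}\sum_{t\in\mathcal P}\lambda_tp_t,
$$

or $z=0$ if $\Lambda=0$.

**Proposition 3.** *Unless the algorithm halts, $\mathrm{Step}(j,y)$ returns a vector $z$ with $y+z\in D$ and $|z|\le\ell_j$. If the call is safe, $z$ is an $\ell_j$-step at $y$.*

The three propositions are proved in Appendix C.

### 3.3 The Algorithm

> **Algorithm 1: CQC**
>
> **Initialization:** any $y\in D$, $\ K=\lceil\log_2(12\sqrt\kappa/\varepsilon)\rceil$, $\ M=\lceil2400\kappa^2/(c\beta)^2\rceil$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $r=2^{-k}$ and compute the radii $\ell_0,\dots,\ell_J$.
> 2. Repeat $M$ times: $\ y\leftarrow y+\mathrm{Step}(0,y)/(8\kappa)$.
>
> Output $y$, unless an innermost call has already halted the algorithm.

**Discussion:** Only the innermost layer queries $T$, and no layer evaluates $\phi$. Continuity of $T$ is not required. The answers may even be chosen adaptively, provided that none of them increases $\phi$.

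## 4 Theoretical Analysis

**Definition 1 ($\varepsilon$-Fixed Point).** A point $y\in D$ is an $\varepsilon$-fixed point if $|T(y)-y|\le\varepsilon$.

**Definition 2 (Cost).** A *query* is one evaluation of $T$. An *operation* is a real arithmetic operation, a comparison, a square root, or a projection onto $D$. The scalar parameters of Algorithm 1 are treated as given.

**Assumption 1 (Hidden Lyapunov Function).** There is a potential $\phi$ satisfying (2) such that $\phi(T(y))\le\phi(y)$ for all $y\in D$.

**Assumption 2 (Hölder Hessian).** The same potential satisfies (3).

**Theorem 1 (Upper Bound).** *Let Assumptions 1 and 2 hold, and put $L=\log_2(d\kappa\rho/\varepsilon)$. For every $0\le J\le J^*$, CQC outputs an $\varepsilon$-fixed point after at most*

$$
Q=C\kappa^2(16\rho)^{2/\alpha}\,L\;\varepsilon^{-2/(1+\alpha)^J}\,\big(Cd^4L/\alpha\big)^J
$$

*queries and $Q\cdot\mathrm{poly}(d,\kappa,L/\alpha)$ operations, where $C$ is an absolute constant. For fixed $\alpha$ and $J=J^*$, both costs are*

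$$
\mathrm{poly}(\kappa,\rho)\cdot(dL)^{O(\log\log(1/\varepsilon))}.
$$

**Theorem 2 (Lower Bound).** *Fix an integer $s\ge3$. For every sufficiently small $\varepsilon$, there is a dimension $d=O(\log\log\frac1\varepsilon)$ in which any randomized algorithm that finds an $\varepsilon$-fixed point with probability at least $1/2$ needs*

$$
\big(\log\tfrac1\varepsilon\big)^{\Omega_s(\log\log(1/\varepsilon))}
$$

*queries in the worst case. This holds even when $D$ is a cube, $T$ is continuous, Assumptions 1 and 2 hold with $\kappa=3$, $\rho=1$ and every $\alpha\in(0,1]$, and the derivatives of $\phi$ of orders $3,\dots,s$ have operator norm at most $1$.*

**Theorem 3 (Bounded Hessians Are Insufficient).** *Under Assumption 1 alone, with $\kappa=3$ and continuous $T$, the same task needs $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ queries in some dimension $d=O(\sqrt{\log(1/\varepsilon)})$.*

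Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

**Discussion:** Fix $\alpha$, and say that an instance has size $n$ if $d$, $\kappa$, $\rho$ and $\log_2(1/\varepsilon)$ are all at most $n$. By Theorems 1 and 2, the worst-case complexity at size $n$ is

$$
n^{\Theta(\log n)},
$$

for deterministic and randomized algorithms alike.

The depth $J$ trades accuracy against dimension. Depth $0$ has the classical $\varepsilon^{-2}$ rate, up to a logarithm. When $\alpha=1$, each further layer halves the exponent. In particular, for every fixed $\eta>0$, constant depth gives cost $\mathrm{poly}(d,\kappa,\rho)\,\varepsilon^{-\eta}$.

## 5 Applications

### 5.1 Nonexpansive Maps in an Unknown Norm

Call a norm $(\kappa,\rho,\alpha)$-*regular* if $\frac12\|\cdot\|^2$ is $C^2$ away from the origin, with a Hessian that lies between $I$ and $\kappa I$ and is $\alpha$-Hölder with constant $\rho$ on the Euclidean unit sphere. By compactness, every $C^3$ norm with a positively curved unit sphere is regular for some parameters, after rescaling.

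**Corollary 1.** *Let $T:D\to D$ be nonexpansive in an unknown $(\kappa,\rho,\alpha)$-regular norm. Then CQC finds an $\varepsilon$-fixed point within the bounds of Theorem 1.*

*Proof.* Brouwer's theorem gives a fixed point $x^\circ\in D$. The potential $\phi(y)=\frac12\|y-x^\circ\|^2$ satisfies Assumption 1. Its Hessian depends only on the direction of $y-x^\circ$. For $|u|,|u'|\ge r$, we have $\big|u/|u|-u'/|u'|\big|\le|u-u'|/r$, because projection onto the ball of radius $r$ is nonexpansive. This gives (3). ∎

### 5.2 Learning from Weak Improvements

Suppose a user with a hidden loss $\phi$ answers each proposal $y$ with a correction $T(y)\in D$. The correction closes at least a fraction $\gamma$ of the gap to $\phi^*=\min_D\phi$. Following the corrections guarantees gap $\zeta$ only after about $\gamma^{-1}\log(\kappa/\zeta)$ rounds.

**Corollary 2.** *Let $\phi$ satisfy (2) and (3) with $\alpha$ fixed, and let $\gamma,\zeta\in(0,\frac12]$. A point with $\phi(y)-\phi^*\le\zeta$ can be found in*

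$$
\mathrm{poly}(\kappa,\rho)\cdot\Big(d\log\frac{\kappa\rho}{\gamma\zeta}\Big)^{O(\log\log(\kappa/(\gamma\zeta)))}
$$

*rounds.*

*Proof.* Run CQC with $\varepsilon=\gamma\zeta/\kappa$. Its output satisfies $\gamma(\phi(y)-\phi^*)\le\phi(y)-\phi(T(y))\le\kappa\varepsilon$. ∎

## 6 Conclusion

A hidden, well-conditioned Lyapunov function with Hölder Hessian makes fixed points computable in quasi-polynomial time. The algorithm cascades local quadratic approximations across length scales. The quasi-polynomial cost is unavoidable at every fixed order of smoothness, and Hessian bounds alone do not permit it.

## References

[1] Y. Jiao, K. Yang, C. Jian. Unlocking trilevel learning with level-wise zeroth order constraints: Distributed algorithms and provable non-asymptotic convergence. arXiv:2412.07138, 2024.

[2] Z. Huang, L. Khachiyan, K. Sikorski. Approximating fixed points of weakly contracting mappings. *Journal of Complexity*, 1999.

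[3] X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.

[4] S. Haslebacher, J. Lill, P. Schnider, S. Weber. Query-efficient fixpoints of $\ell_p$-contractions. *FOCS*, 2025.

[5] C. Daskalakis, G. Farina, B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863, 2026.

[6] J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.

[7] Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939, 2026.

[8] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066, 2026.

[9] C. Daskalakis, C. Papadimitriou. Continuous local search. *SODA*, 2011.

[10] C. Daskalakis, C. Tzamos, M. Zampetakis. A converse to Banach's fixed point theorem and its CLS-completeness. *STOC*, 2018.

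[11] P. Hubáček, E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

[12] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

[13] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.

[14] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

[15] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. *NeurIPS*, 2023.

[16] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

[17] P. Shivaswamy, T. Joachims. Coactive learning. *Journal of Artificial Intelligence Research*, 2015.

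[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.

# Appendix

Appendix A derives the upper bound from Propositions 1–3. Appendix B proves both lower bounds with one construction. Appendix C proves the propositions, and Appendix D states what is left open.

## A Proof of Theorem 1

**Correctness.** If an innermost call halts the algorithm, its output is an $\varepsilon$-fixed point. Suppose this never happens.

Let $x^*$ minimize $\phi$ over $D$. We claim that the stage with scale $r$ starts at a point with

$$
\phi(y)-\phi(x^*)\le18\kappa r^2. \tag{7}
$$

For $r=1$, this follows from the gradient bound in (2) and the diameter of $D$.

Assume (7), and let $y_0,\dots,y_M$ be the iterates of the stage. They lie in $D$ by Proposition 3 and convexity. If $|y_i-x^\circ|\ge2r$, then (4) shows that $\mathrm{Step}(0,y_i)$ is safe, so it returns an $\ell_0$-step. Smoothness then gives

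$$
\phi(y_{i+1})\le\phi(y_i)-\frac{\ell_0^2}{64\kappa}+\frac\kappa2\cdot\frac{\ell_0^2}{64\kappa^2}=\phi(y_i)-\frac{(c\beta r)^2}{128\kappa}. \tag{8}
$$

If (8) held for every $i<M$, the total decrease would exceed $18\kappa r^2$, contradicting (7). Hence there is a last index $i<M$ with $|y_i-x^\circ|<2r$. For this index, $|y_{i+1}-x^\circ|\le3r$, and all later updates satisfy (8). Therefore

$$
\phi(y_M)-\phi(x^*)\le\phi(y_{i+1})-\phi(x^\circ)\le\tfrac92\kappa r^2=18\kappa(r/2)^2 .
$$

This is (7) at the next scale.

After $K$ stages, $\phi(y)-\phi(x^*)\le18\kappa4^{-K}\le\varepsilon^2/8$. The same bound holds at $T(y)$. Strong convexity and the optimality of $x^*$ give $\phi(x)-\phi(x^*)\ge\frac12|x-x^*|^2$ on $D$. Thus $y$ and $T(y)$ are both within $\varepsilon/2$ of $x^*$, and $y$ is an $\varepsilon$-fixed point.

**Queries.** Every scale used satisfies $r\ge\varepsilon/(12\sqrt\kappa)$. By (4), every tolerance satisfies $\delta\ge(cr\varepsilon^2)^2/64$. Since $\nu\le2d^2$, each call generates at most $\bar N=O(d^4L/\alpha)$ cuts, whether or not it is safe.

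Each cut makes at most one inner call, so there are at most $KM\bar N^J$ queries. The stated bound follows from $K=O(L)$ and $\beta^{-2}\le4\varepsilon^{-2/(1+\alpha)^J}$. For $J=J^*$, we have $\varepsilon^{-2/(1+\alpha)^J}\le4$.

**Operations.** Rule (b) is implemented by symmetric Gaussian elimination on $\hat H-I/2$.

To obtain (5), run projected gradient descent on the trial quadratic with step size $1/(B+1)$. Since $\frac12I\preceq\hat H\preceq(B+1)I$, each iteration contracts the distance to the constrained minimizer by the factor $1-\frac1{2(B+1)}$. On $D-y$, the gradient of the quadratic is $(B+1)$-Lipschitz and has norm at most $2(B+1)$. A feasible point within $\delta/(3(B+1))$ of the minimizer therefore satisfies (5), and $O(B\log(B/\delta))$ iterations suffice.

There are at most $2KM\bar N^J$ cuts in total. Together with Proposition 2, this gives the operation count. ∎

## B Proofs of Theorems 2 and 3

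Fix integers $s,d,S\ge2$. We construct a random instance in which coordinate $j$ must be placed near a target that depends on the preceding coordinates. The oracle reveals information about that target only when all later coordinates are already in place.

Below, $C_s$ denotes constants that depend only on $s$. Derivatives are measured in operator norm.

### B.1 The Potential

Let $P$ be a sufficiently large multiple of $d^{2s+2}$, with the factor depending only on $s$. Define

$$
t=3+(d+1)(2S+3),\qquad w_0=\frac1{2d},\qquad b_j=\frac{w_{j-1}^{s-1}}P,\qquad w_j=2^{-t}b_j\quad(1\le j\le d).
$$

Take $D=[-w_0,w_0]^d$, whose diameter is at most $1$.

**Cells.** For $1\le j\le d$, consider $d+1$ grids in $\mathbb R^j$. Grid $k\in\{0,\dots,d\}$ consists of the cubes

$$
w_j\Big(u+\frac k{d+1}\mathbf 1+[0,1)^j\Big),\qquad u\in\mathbb Z^j .
$$

These cubes are the *cells of level $j$*.

Each coordinate of a point lies at distance less than $w_j/(2(d+1))$ from the walls of at most one grid. Since $j\le d$, in some grid all $j$ coordinates are at least this far from the walls. Let $E_j(y)$ be the cell containing $y_{\le j}=(y_1,\dots,y_j)$ in the first such grid.

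For each cell $E$ of level $j$, choose a smooth function $\psi_E:\mathbb R^j\to[0,1]$ supported in the interior of $E$. It equals $1$ at the points of $E$ that are at distance at least $w_j/(4(d+1))$ from the walls. A product of univariate cutoffs achieves this with $\|\nabla^k\psi_E\|\le C_s(d^2/w_j)^k$ for $k\le s$. Level $0$ has a single cell $E_0(y)$, with $\psi\equiv1$.

**Targets.** Give each cell an independent coefficient $A_E$, uniform on $[0,1]$, and set

$$
a_j(y_{<j})=b_j\sum_{E\text{ of level }j-1}A_E\,\psi_E(y_{<j}).
$$

Fix a smooth function $\chi$ with $\chi(u)=u$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'$ compactly supported. Define

$$
f_j(y)=w_{j-1}\,\chi(y_j/w_{j-1})\,a_j(y_{<j}),\qquad \phi(y)=|y|^2-2\sum_{j=1}^df_j(y).
$$

At most $d+1$ cells of one level contribute at any point. For $0\le k\le s$, this and the Leibniz rule give

$$
\|\nabla^ka_j\|\le C_sd^{2k+1}b_jw_{j-1}^{-k},\qquad \|\nabla^kf_j\|\le C_sd^{2k+1}b_jw_{j-1}^{1-k}.
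$$

By the choice of $P$, each $a_j$ is therefore $1$-Lipschitz in the maximum norm, and

$$
|a_j|\le\frac{w_{j-1}}{10},\qquad w_j\le\frac{w_{j-1}}{10(d+1)},\qquad \|\nabla^kf_j\|\le\frac{w_{j-1}^{s-k}}{10d}\quad(0\le k\le s). \tag{9}
$$

Consequently $\phi$ satisfies (2) with $\kappa=3$. If $s\ge3$, its derivatives of orders $3,\dots,s$ have norm at most $1/5$. In that case (3) holds with $\rho=1$ for every $\alpha$, because $|y-y'|\le1$ and $r\le1$.

### B.2 The Map

The residual $R_j(y)=y_j-a_j(y_{<j})$ is $2$-Lipschitz in the maximum norm. For a cell $E$ of level $j$ with center $x_E$, define

$$
\sigma(E)=\begin{cases}\operatorname{sign}R_j(x_E),&|R_j(x_E)|>3w_j,\\0,&\text{otherwise.}\end{cases}
$$

Write $\sigma_j(y)=\sigma(E_j(y))$. Call $y$ *solved* if all $\sigma_j(y)$ vanish, and put $U(y)=0$ in that case. Otherwise put $U(y)=-\sigma_j(y)e_j$, where $j$ is the largest index with $\sigma_j(y)\ne0$. Write $w=w_d$.

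**Lemma 1.** *If $y$ is not solved, then $\langle\nabla\phi(y),U(y)\rangle\le-3w$.*

*Proof.* Let $U(y)=-\sigma e_j$. The center of $E_j(y)$ is within $w_j/2$ of $y_{\le j}$ in the maximum norm, so $\sigma R_j(y)\ge2w_j$. We have

$$
\tfrac12\partial_j\phi(y)=\big[y_j-\chi'(y_j/w_{j-1})\,a_j(y_{<j})\big]-\sum_{i>j}\partial_jf_i(y).
$$

By (9), the last sum has absolute value at most $w_j/10$.

If $|y_j|\le w_{j-1}$, the bracket equals $R_j(y)$. Otherwise, the bracket and $R_j(y)$ both have the sign of $y_j$, and the bracket has absolute value at least $0.9w_{j-1}\ge2w_j$. In either case $\sigma\,\partial_j\phi(y)\ge3w_j\ge3w$. ∎

Fix a triangulation of $D$ into simplices of diameter at most $w/3$, independent of the coefficients. Let $\widetilde U$ be the piecewise affine interpolation of the values of $U$ at the vertices. Define the continuous map

$$
T(y)=y+w\,\widetilde U(y).
$$

**Lemma 2.** *The map $T$ sends $D$ into $D$ and never increases $\phi$. If $|T(y)-y|\le w^2/2$, every simplex containing $y$ has a solved vertex.*

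*Proof.* Let $x$ be an unsolved vertex of a simplex containing $y$, with $U(x)=-\sigma e_j$. Lemma 1 and $3$-smoothness give $\langle\nabla\phi(y),U(x)\rangle\le-2w$. Hence

$$
\phi(y+wU(x))\le\phi(y)-2w^2+\tfrac32w^2\le\phi(y).
$$

Since $\sigma R_j(x)>0$, (9) gives $\sigma x_j\ge-w_0/10$. Therefore

$$
w_0\ \ge\ \sigma y_j-w\ \ge\ -w_0/10-4w/3\ \ge\ -w_0,
$$

which shows that $y+wU(x)\in D$. For a solved vertex, $y+wU(x)=y$. The point $T(y)$ is a convex combination of these points, and the first assertion follows.

If no vertex is solved, then $\langle\nabla\phi(y),\widetilde U(y)\rangle\le-2w$. Since $|\nabla\phi(y)|\le3$, we obtain $|T(y)-y|\ge2w^2/3$. ∎

### B.3 Counting Queries

**Lemma 3.** *An algorithm that makes at most $S^d$ queries to $U$ queries a solved point with probability at most $8/49$.*

*Proof.* By conditioning on its random bits, we may assume that the algorithm is deterministic.

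Say that a query $y$ *opens* the cell $E_j(y)$ if $\sigma_i(y)=0$ for all $i>j$. Let $N_j$ be the number of distinct cells of level $j$ opened during the run. Then $N_d\le S^d$, and $N_0=1$ exactly when a solved point is queried. We first show that, for $1\le j\le d$ and $q\ge1$,

$$
\Pr[\,N_{j-1}=q,\ N_j\le Sq\,]\le8^{-q}. \tag{10}
$$

Condition on all coefficients except those of level $j-1$. This fixes the functions $\sigma_i$ for $i\ne j$. Whether a query opens a cell of level $j$ is now determined by the query. If it does not, its answer is determined as well. If it does, its answer depends only on the symbol $\sigma(E)$ of that cell.

The entire run is therefore determined by the string $\omega\in\{-1,0,1\}^{N_j}$ of these symbols, listed in order of first opening. This string also determines which cells of level $j-1$ are opened, and by which queries.

Fix a string $\omega$ whose run opens $q$ cells of level $j-1$. At least $q/(d+1)$ of them belong to a single grid. For each such cell $E$, choose a query $y$ that opens it, and let $x$ be the center of $E_j(y)$. For $\omega$ to occur we need $\sigma_j(y)=0$, that is,

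$$
|x_j-a_j(x_{<j})|\le3w_j. \tag{11}
$$

The point $x_{<j}$ is within $w_j/2\le w_{j-1}/(4(d+1))$ of $y_{<j}$ in the maximum norm. Hence $\psi_E(x_{<j})=1$, and the other cutoffs of the same grid vanish there. For $j=1$ this is immediate.

Given the coefficients of the other grids, (11) confines $A_E$ to an interval of length $6w_j/b_j=6\cdot2^{-t}$. By independence, $\omega$ occurs with probability at most

$$
(6\cdot2^{-t})^{q/(d+1)}\le2^{-(2S+3)q}.
$$

There are at most $4^{Sq}$ ternary strings of length at most $Sq$. A union bound proves (10).

Now suppose $N_0=1$. Since $N_d\le S^d$, there is a first index $j$ with $N_j\le SN_{j-1}$. At this index, $N_{j-1}\ge S^{j-1}\ge j$. By (10), the probability that this happens is at most

$$
\sum_{j\ge1}\sum_{q\ge j}8^{-q}=\frac8{49}. \qquad\blacksquare
$$

### B.4 Choice of Parameters

Let $\varepsilon\le w^2/2$. One query to $T$ can be simulated by $d+1$ queries to $U$. By Lemma 2, querying the vertices of a simplex that contains an $\varepsilon$-fixed point finds a solved point. By Lemma 3, an algorithm that makes $Q$ queries to $T$ and succeeds with probability at least $1/2$ must therefore satisfy

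$$
(d+1)(Q+1)>S^d. \tag{12}
$$

The numbers $\mu_j=\log_2(1/w_j)$ obey

$$
\mu_0=\log_2(2d),\qquad \mu_j=(s-1)\mu_{j-1}+t+\log_2P .
$$

*Proof of Theorem 2.* Take $s\ge3$ and $S=2^d$. Then

$$
\log_2(2/w^2)\le1+2(s-1)^d(\mu_0+t+\log_2P)\le C_s(4s)^d .
$$

Choose the largest $d$ with $C_s(4s)^d\le\log_2(1/\varepsilon)$. Then $\varepsilon\le w^2/2$ and $d=\Theta_s(\log\log\frac1\varepsilon)$. Inequality (12) gives $Q>2^{d^2}/(d+1)-1$, which is the claimed bound. ∎

*Proof of Theorem 3.* Take $s=S=2$. Then $t=O(d)$, so $\log_2(2/w^2)\le Cd^2$ for an absolute constant $C$. Choose the largest $d$ with $Cd^2\le\log_2(1/\varepsilon)$. Inequality (12) gives $Q>2^d/(d+1)-1=2^{\Omega(\sqrt{\log(1/\varepsilon)})}$. ∎

## C Proofs of Propositions 1–3

We first verify (4). The identity follows from $c^\alpha=1/(16\rho)$. Next, $(1+\alpha)^j\ge1+\alpha j$, $\ 1-2^{-\alpha}\ge\alpha/2$ and $c\le16^{-1/\alpha}\le\alpha$. Hence

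$$
\sum_j\ell_j\le cr\sum_{j\ge0}2^{-1-\alpha j}\le cr/\alpha\le r .
$$

Finally, $\beta^{(1+\alpha)^J}=\min\{2^{-(1+\alpha)^J},\varepsilon\}$. This lies in $[\varepsilon^2,\varepsilon]$ because $(1+\alpha)^J\le2\log_2(1/\varepsilon)$.

Note also that every radius is at most $1/32$.

### C.1 Proof of Proposition 1

For rules (a) and (b), (6) is immediate. In a safe call, these cuts take values at most $-1$ and $-1/2$ at $m^\circ$, respectively. Both values are below $-3\delta$.

For rule (c), take $z=0$ in (5) to obtain $\langle\hat g,\hat z\rangle\le\delta-|\hat z|^2/2$. Multiplying by $\ell/|\hat z|\le1$ gives

$$
\langle\hat g,p\rangle\le\delta-\ell^2/2\le-\ell^2/4 .
$$

Thus $h(\hat m)\ge0$. Moreover, $|\nabla h|=\ell$ and $|h(0)|=\ell^2/4$.

For rule (d), take $z=\hat z+v$ in (5) to obtain $h(\hat m)\ge0$. Here $|\nabla h|\le|v|\sqrt{1+|\hat z|^2}\le1$ and $h(0)=\delta$.

In a safe call, the segment from $y$ to $y+\hat z$ lies in $D$ and stays at distance at least $r$ from $x^\circ$. Integrating (3) along it and using (4) gives

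$$
|\nabla\phi(y+\hat z)-\nabla\phi(y)-\nabla^2\phi(y)\hat z|\le\rho\,\ell^{1+\alpha}/r^\alpha=\ell'/16 .
$$

If $v$ is an $\ell'$-step at $y+\hat z$, it follows that

$$
h(m^\circ)\le-\frac{\ell'^2}8+\frac{\ell'^2}{16}+\delta=-3\delta . \qquad\blacksquare
$$

### C.2 Proof of Proposition 2

We use two standard facts [18]:

- A central-cut ellipsoid update in dimension $\nu\ge2$ takes $O(\nu^2)$ operations and multiplies the volume by at most $e^{-1/(2(\nu+1))}$.
- Rational linear programs can be solved in time polynomial in their encoding length.

Start from the ball of radius $(B+1)\sqrt\nu$ about the origin. Query the current center $\hat m_t$. If the answer $h_t$ is constant, it is nonnegative, and we give it weight $1$ and stop. Otherwise keep the halfspace $\{m:h_t(m)\le h_t(\hat m_t)\}$ and update the ellipsoid. After $N$ updates, its volume is smaller than that of a ball of radius $\delta$.

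Suppose some $m\in[-B,B]^\nu$ had $h_t(m)<-\delta$ for all $t$. The ball of radius $\delta$ about $m$ lies in the initial ellipsoid. On this ball $h_t<0\le h_t(\hat m_t)$ for every $t$, so no update removes any of it. This contradicts the volume bound. Hence $\max_th_t\ge-\delta$ on the cube.

Round the coefficients to $O(\log(\nu B/\delta))$ bits, obtaining affine functions $\tilde h_t$ within $\delta/2$ of $h_t$ on the cube. By the minimax theorem, with $\lambda$ ranging over convex weights,

$$
\max_\lambda\Big\{\sum_t\lambda_t\tilde h_t(0)-B\Big\|\sum_t\lambda_t\nabla\tilde h_t\Big\|_1\Big\}=\min_{m\in[-B,B]^\nu}\max_t\tilde h_t(m)\ge-\frac{3\delta}2 .
$$

The left side is a rational linear program of size $\mathrm{poly}(N)$. Its optimal weights satisfy $\sum_t\lambda_th_t\ge-2\delta$ on the cube. ∎

### C.3 Proof of Proposition 3

We use downward induction on $j$.

Let $j=J$, and suppose the call does not halt. Then $u=T(y)-y$ has $|u|>\varepsilon\ge\ell_J$, so $z=\ell_Ju/|u|$ satisfies $y+z\in D$. Strong convexity and Assumption 1 give

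$$
\langle\nabla\phi(y),u\rangle\le\phi(T(y))-\phi(y)-\tfrac12|u|^2\le-\tfrac12|u|^2 .
$$

Therefore $\langle\nabla\phi(y),z\rangle\le-\ell_J^2/2$, and $z$ is an $\ell_J$-step.

Let $j<J$. By induction and Proposition 1, all cuts satisfy (6), so Proposition 2 applies. Every proposal belongs to the convex set $\{z\in D-y:|z|\le\ell_j\}$, which also contains $0$. The returned vector thus belongs to this set.

Suppose now that the call is safe. Each inner call is made within distance $\ell_j$ of $y$, so it is safe and returns an $\ell_{j+1}$-step. Proposition 2, applied at $m^\circ$, gives

$$
\sum_t\lambda_t\big(h_t(m^\circ)+2\delta\big)\ge0 .
$$

By Proposition 1, the expression in parentheses is strictly negative for every $t\notin\mathcal P$. Hence $\Lambda>0$, and the sum over $\mathcal P$ alone is nonnegative. Dividing that sum by $\Lambda$ yields

$$
\langle\nabla\phi(y),z\rangle\le-\frac{\ell_j^2}4+2\delta\le-\frac{\ell_j^2}8 . \qquad\blacksquare
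$$

## D Future Work

The lower bounds concern maps that do not increase a potential. We have not shown that the hard maps are nonexpansive in any norm, so a polynomial algorithm in the narrower setting of Corollary 1 remains possible. Theorems 1 and 2 match in the combined size $n$, but the optimal dependence on $d$ alone is undetermined. Finally, Theorem 1 counts real arithmetic operations, and we have not analyzed bit complexity.
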